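# A Sharp Threshold for the White Noise Approximation of Parametric Renewal Processes with Many Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a change point, the filtered derivative of a renewal process behaves like a deterministic signal plus Gaussian noise. We ask when the whole point process can be replaced by a signal in Gaussian noise.

The life times come from a known regular parametric family, such as the two-parameter gamma family, so that rate and variance may both change. On $[0,T]$ the unknown parameter path $\vartheta$ has at most $K$ change points, where $2\le K\le T$, and varies by at most $\delta$ on intervals of length $\delta^{-2}\log(eT/K)$. Let $\Psi$ be an isometric embedding for the Fisher information per unit time. We show that, as $T\to\infty$, the process is asymptotically equivalent in Le Cam's sense to
$$dY_t=\Psi(\vartheta(t))\,dt+dW_t\qquad\text{if}\qquad K\delta^2\log(eT/K)\to0 .$$
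The condition is also necessary whenever a skewness coefficient of the family does not vanish identically, as is the case for gamma and Poisson processes. Equivalence also holds for Hölder balls of paths with exponent above $1/2$. The main tool is a Gaussian coupling for regenerative sequences whose error is controlled by a Sobolev norm of order $1/2$.

## 1 Introduction

Much of what is known about optimal change point inference concerns a piecewise constant mean in Gaussian noise, see Frick et al. (2014) and Verzelen et al. (2023), or Csörgő and Horváth (1997) for the classical theory. Event data such as neuronal spike trains are more naturally described by renewal processes. For these, Messer et al. (2014) developed a test based on filtered derivatives. Messer and Schneider (2017) showed that near a change point the filtered derivative is approximately the sum of a deterministic *shark fin function* and a Gaussian process. Kirch and Klein (2023) obtained localization rates from invariance principles.

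These results approximate particular statistics. They do not say whether the best test or estimator for the point process performs like the best one in a Gaussian model. Here we compare the two statistical experiments themselves. For a known regular family of life time distributions with non-vanishing skewness coefficient, and paths with at most $K\ge2$ change points and local variation at most $\delta$, we prove that the experiments are asymptotically equivalent if and only if
$$K\,\delta^2\,\log(eT/K)\longrightarrow0$$
(Section 2). Under this condition, all risks for bounded losses transfer between the two models. The number, the locations and the levels of the changes are unknown, and $K$ may grow.

Asymptotic equivalence with white noise goes back to Brown and Low (1996) and Nussbaum (1996). The closest results concern Poisson processes. Brown et al. (2004) bound the distance by Besov norms of smoothness $1/2$. Their bound can be evaluated for step functions, but contains terms in which the sample size enters polynomially. Ray and Schmidt-Hieber (2018) found the order of the distance for Hölder classes. Dachian and Yang (2015) showed that one vanishing jump of a Poisson intensity has the same limiting likelihood ratio as a jump in white noise. We are not aware of a published nonparametric equivalence theorem for inhomogeneous renewal processes, or of a published threshold for a growing number of change points.

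A renewal process has dependent increments and cannot be split into independent copies by thinning, and its counts are in general not sufficient. We therefore construct a new coupling and apply it block by block, centered at an online prediction of the parameter (Section 3). The longer proofs are in the Appendix.

## 2 The White Noise Approximation

### 2.1 Notation and the two models

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. For $\theta$ in an open neighborhood of $\Theta$, let the life time $\xi$ have hazard function $r_\theta$, density $f_\theta$ and mean $\mu_\theta$. Set $\psi_\theta:=\nabla_\theta\log f_\theta$ and $l(x):=1+\log^+(1/x)$. The Fisher information per unit time is
$$I(\theta):=\mu_\theta^{-1}\,\mathbb E_\theta[\psi_\theta(\xi)\psi_\theta(\xi)^\top].$$

**Assumption 2.1.** On this neighborhood the following holds.

1. $r_\theta(x)$ is positive and continuous in $(\theta,x)$ for $x>0$. For some $c_*\in(0,1)$ we have $r_\theta(x)\le x^{c_*-1}/c_*$ for $x\le1$, and $r_\theta(x)\ge c_*$ for $x\ge1$.
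2. $\log r_\theta(x)$ is smooth in $\theta$, and each of its $\theta$-derivatives of order at least one is bounded by a constant times $l(x)$.
3. The map $\theta\mapsto r_\theta$ is injective, and $I(\theta)$ is positive definite.

The $\Gamma(p,\lambda)$ distributions with $\theta=(p,\lambda)\in\Theta\subset(0,\infty)^2$ satisfy this assumption. Indeed, $1/r_\theta(x)=\int_0^\infty(1+u/x)^{p-1}e^{-\lambda u}du$, so the derivatives in part 2 are, up to sign, cumulants of $(\log(1+u/x),u)$ under the normalized integrand. Fixing $p=1$ gives the Poisson process.

The derivatives of $\log f_\theta(\xi)$ are of order $l(\xi)+\int_0^\xi r_\theta$, which has an exponential moment. Hence we may differentiate under expectations, and $I$ is a smooth Riemannian metric. By Nash (1956) there is a smooth injective map $\Psi$ into some $\mathbb R^{d'}$ with
$$\dot\Psi(\theta)^\top\dot\Psi(\theta)=I(\theta).$$
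We fix any such map. By compactness it is bi-Lipschitz on $\Theta$. For gamma life times with fixed $p$ one can take $\Psi(\lambda)=2\sqrt\lambda$.

**Construction 2.2.** Let $T\in\mathbb N$ and $\vartheta:[0,T]\to\Theta$.

- $P_\vartheta$ is the law of the counting process $N$ with conditional intensity $r_{\vartheta(t)}(a_t)$. The age $a_t$ is the time since the last event before $t$, and $a_0=0$.
- $Q_\vartheta$ is the law of $Y_t=\int_0^t\Psi(\vartheta(s))\,ds+W_t$, where $W$ is a standard Brownian motion in $\mathbb R^{d'}$.

Where $\vartheta$ is constant, $N$ is a renewal process. At a change point the hazard function switches and the age is kept. Messer and Schneider (2017) switch to an independent process instead, which affects the life time that covers the change point. Our results refer to Construction 2.2.

For a class $\mathcal C$ of paths, the Le Cam distance is
$$\Delta_{\rm LC}(\mathcal C):=\max\Big\{\inf_{\mathsf K}\sup_{\vartheta\in\mathcal C}\|\mathsf KP_\vartheta-Q_\vartheta\|_{TV},\ \inf_{\mathsf K}\sup_{\vartheta\in\mathcal C}\|\mathsf KQ_\vartheta-P_\vartheta\|_{TV}\Big\},$$
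where $\mathsf K$ runs through the Markov kernels. For any loss with values in $[0,1]$, a risk function attainable in one model can be matched in the other up to this distance, uniformly in $\vartheta$.

We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for norms of sequences. Constants $c,C>0$ do not depend on $T,K,\delta$ or $\vartheta$.

### 2.2 The approximation in case of change points

**Definition 2.3.** Let $2\le K\le T$ be integers, $0<\delta\le1$ and $\mathcal L:=\log(eT/K)$. The class $\mathcal C(T,K,\delta)$ consists of the left-continuous step functions $\vartheta:[0,T]\to\Theta$ with at most $K$ jumps such that
$$|\vartheta(s)-\vartheta(t)|\le\delta\qquad\text{whenever }|s-t|\le\delta^{-2}\mathcal L .$$

This condition prevents small jumps from piling up to a large one. It holds if the jumps are at most $\delta$ and more than $\delta^{-2}\mathcal L$ apart. It also holds, without any spacing, if the range of $\vartheta$ has diameter at most $\delta$.

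The *skewness coefficient* in direction $v\in\mathbb R^d$ is
$$\kappa(\theta,v):=\mu_\theta^{-1}\Big(\mathbb E_\theta\langle v,\psi_\theta(\xi)\rangle^3-3\,v^\top I(\theta)v\;\langle v,\nabla\mu_\theta\rangle\Big).$$
For gamma life times and the direction of $\lambda$ it equals $\lambda^{-2}$.

**Theorem 2.4.** *Let Assumption 2.1 hold and let $T\to\infty$, where $K$ and $\delta$ may depend on $T$.*

*(a) If $K\delta^2\log(eT/K)\to0$, then $\Delta_{\rm LC}(\mathcal C(T,K,\delta))\to0$. On each subclass with a given initial value $\vartheta(0)$, the distance is at most*
$$C\big(\delta\sqrt{K\log(eT/K)}+T^{-1/2}\big)\qquad\text{for all }T,K,\delta .$$

*(b) Suppose that $\kappa$ does not vanish identically on $\Theta\times\mathbb R^d$. If $\Delta_{\rm LC}(\mathcal C(T,K,\delta))\to0$, then $K\delta^2\log(eT/K)\to0$.*

Part (a) is proved in Section 3 and part (b) in Appendix A.5. The logarithm in (b) has two sources. When changes are rare, finding them involves moderate deviations, in which the skewness is visible. When they are frequent, each dyadic time scale contributes a small skewness effect, and these effects add up.

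The method also covers gradual changes.

**Theorem 2.5.** *Let Assumption 2.1 hold, and fix $\beta\in(1/2,1]$ and $H>0$. Let $\mathcal H_T$ be the class of paths in $\Theta$ with $|\vartheta(s)-\vartheta(t)|\le H|(s-t)/T|^\beta$. Then $\Delta_{\rm LC}(\mathcal H_T)\to0$ as $T\to\infty$.*

### 2.3 From the fin to the hat

Under the condition of Theorem 2.4(a), there is a randomized transformation $Y^*$ of $N$ whose law is within $o(1)$ of $Q_\vartheta$. Consider its filtered derivatives $(Y^*_{t+h}-2Y^*_t+Y^*_{t-h})/\sqrt{2h}$. Jointly in all $t$ and $h$, they are close in total variation to a signal plus the filtered derivative of $W$. If the window contains a single change from $\theta_1$ to $\theta_2$, at time $c$, the signal is the hat function
$$\big(\Psi(\theta_2)-\Psi(\theta_1)\big)\,\frac{h-|t-c|}{\sqrt{2h}} .$$

**Efficiency of counting.** The shark fin of the count-based statistic has height $|\mu_2^{-1}-\mu_1^{-1}|\sqrt h\,(\sigma_1^2/\mu_1^3+\sigma_2^2/\mu_2^3)^{-1/2}$, where $\sigma_i^2$ are the life time variances. Let $\theta_2=\theta_1+\delta v$ with $\delta\to0$. Since $\nabla\mu_\theta=\mathbb E_\theta[\xi\psi_\theta(\xi)]$, the ratio of the fin's height to the hat's height tends to $|\mathrm{Corr}(\xi,\langle v,\psi_{\theta_1}(\xi)\rangle)|$. Thus counting retains the full height exactly when the score is affine in the life time.

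## 3 The Coupling – Tracking the Process Parameters

**Definition 3.1.** Let $(\omega_j)_{j\in\mathbb Z}$ be i.i.d. Call $\omega_j$ *marked* if it lies in a given set of probability $\epsilon>0$. A sequence $X_j=F(\omega_j,\omega_{j-1},\dots)$ is *regenerative* if all its moments are finite and, whenever $\omega_i$ is marked for some $i<j$, the value $X_j$ does not depend on $\omega_{i-1},\omega_{i-2},\dots$

For $h=(h_1,\dots,h_m)$, with indices taken modulo $m$, we use the Sobolev seminorm of order $1/2$ given by
$$[h]^2:=\sum_{s=1}^m s^{-2}\sum_{j=1}^m|h_{j+s}-h_j|^2 .$$

**Proposition 3.2.** *Let $(X_j)$ be a regenerative sequence of centered, uncorrelated vectors in $\mathbb R^d$ with identity covariance. For every $m$, the sequence $(\omega_j)$ can be coupled with i.i.d. standard normal vectors $Z_1,\dots,Z_m$ such that for all $h\in(\mathbb R^d)^m$*
$$\Big\|\sum_{j=1}^m\langle h_j,X_j-Z_j\rangle\Big\|_4\le C\big(|h|_\infty+[h]\big).$$
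*The constant depends only on $d$, $\epsilon$ and bounds on the moments of $X_0$.*

The proof is in Appendix A.2. The error is $O(1)$ for the full sum and $O(\sqrt{\log m})$ for each partial sum. Both orders are needed for the sharp threshold. They do not follow from uniform approximations under dependence such as those of Berkes et al. (2014) or Merlevède and Rio (2015). For independent variables, Grama and Nussbaum (2002) give a functional coupling with additional logarithmic factors.

Next we couple the likelihood ratios on one block, following the principle used by Nussbaum (1996). Let $L^P=dP_\vartheta/dP_\theta$ and $L^Q=dQ_\vartheta/dQ_\theta$ on $(0,m]$, where $\theta$ is constant and $N$ starts at age $a$.

**Lemma 3.3.** *For $\theta\in\Theta$, $a\ge0$ and $m\in\mathbb N$ there is a coupling $\Pi_{\theta,a}$ of $P_\theta$ and $Q_\theta$ on $(0,m]$, measurable in $a$, such that for every path $\vartheta$*
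$$\mathbb E_{\Pi_{\theta,a}}\big(\sqrt{L^P}-\sqrt{L^Q}\big)^2\le C_0\,e^{C_0m\eta^2}\,(\eta^2+V).$$
*Here $\eta:=\sup_{(0,m]}|\vartheta-\theta|$, the constant $C_0\ge1$ does not depend on $\theta,a,m$, and*
$$V:=[(\vartheta(1),\dots,\vartheta(m))]^2+\sum_{j=1}^m\sup_{t\in(j-1,j]}|\vartheta(t)-\vartheta(j)|^2 .$$

On a block without change points $V$ vanishes, so only the error in the centering $\theta$ matters. We therefore predict $\theta$ from the past. Put $m:=\min(T,\lfloor\delta^{-2}\rfloor)$ and cut $(0,T]$ into $n=\lceil T/m\rceil$ blocks of length $m$, the last one possibly shorter.

**Lemma 3.4.** *Fix $\theta_0\in\Theta$ and $B\ge1$. There are predictors $\hat\theta_j$, with values in a finite subset of $\Theta$ and depending only on $Y$ before block $j$, with the following property. Let $\vartheta\in\mathcal C(T,K,\delta)$ with $|\vartheta(0)-\theta_0|\le B/\sqrt m$, and set $b_j:=\sqrt m\sup_{\text{block }j}|\vartheta-\hat\theta_j|$. Then under $Q_\vartheta$*
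$$\max_j\mathbb E\,e^{C_0b_j^2}\le C_B,\qquad \sum_{j=1}^n\mathbb E\,b_j^2e^{C_0b_j^2}\le C_B\min(n,K\mathcal L).$$

The two lemmas are proved in Appendices A.3 and A.4.

**Proof of Theorem 2.4(a):** First consider the paths with $|\vartheta(0)-\theta_0|\le B/\sqrt m$. We define two laws $\mathbb P_\vartheta$ and $\mathbb Q_\vartheta$ for the pair $(N,Y)$. Given the past and the current age $a$, the increments on block $j$ have law $L^P\,\Pi_{\hat\theta_j,a}$ under $\mathbb P_\vartheta$ and law $L^Q\,\Pi_{\hat\theta_j,a}$ under $\mathbb Q_\vartheta$.

Under $\mathbb P_\vartheta$, the process $N$ has law $P_\vartheta$. The process $Y$ is generated from it through conditional distributions of the couplings, which do not involve $\vartheta$. Under $\mathbb Q_\vartheta$ the roles are exchanged. Hence the Le Cam distance is at most $\sup_\vartheta\|\mathbb P_\vartheta-\mathbb Q_\vartheta\|_{TV}$.

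Let $H_j^2$ be the squared Hellinger distance between the two conditional laws of block $j$. We use the inequality
$$\|\mathbb P_\vartheta-\mathbb Q_\vartheta\|_{TV}^2\le C\,\mathbb E_{\mathbb Q_\vartheta}\sum_jH_j^2$$
of Kabanov et al. (1986). To see it, stop the density process $z_j$ at the first time $\sigma$ at which it exceeds $4$. The stopped laws have squared Hellinger distance $\mathbb E\sum_{j\le\sigma}\sqrt{z_{j-1}}H_j^2\le2\,\mathbb E\sum_jH_j^2$, and this quantity also bounds the probability of stopping.

Under $\mathbb Q_\vartheta$ the process $Y$ has law $Q_\vartheta$. Lemmas 3.3 and 3.4 therefore give
$$\|\mathbb P_\vartheta-\mathbb Q_\vartheta\|_{TV}^2\le C_B\Big(\frac{\min(n,K\mathcal L)}m+\sum_jV_j\Big).\tag{1}$$
The first term in the bracket is $1/T$ if $m=T$, and at most $2K\delta^2\mathcal L$ otherwise. If block $j$ contains $k_j\ge1$ jumps, the inner sum in $[\cdot]^2$ is at most $\delta^2\min(2k_js,m)$. Thus
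$$V_j\le C\delta^2k_j\big(1+\log^+(m/k_j)\big)\le C\delta^2\big(k_j\mathcal L+mK/T\big).$$
So (1) is at most $C_B(K\delta^2\mathcal L+1/T)$. This proves the bound for a given initial value.

Now let $\vartheta(0)$ be unknown and $K\delta^2\mathcal L\to0$, so that $m\to\infty$. Both models admit an estimator $\tilde\theta\in\Theta$ with $\sqrt m\,|\tilde\theta-\vartheta(0)|=O_P(1)$ uniformly. In the Gaussian model, fit $\Psi(\theta)$ to $Y_m/m$.

In the renewal model, fit the distribution function $F_\theta$ in supremum norm to the empirical distribution function of the first $\lfloor m/(2\max_\theta\mu_\theta)\rfloor$ life times. Assumption 2.1 and compactness give $\sup|F_\theta-F_{\theta'}|\ge c|\theta-\theta'|$. Under the constant path $\vartheta(0)$, these life times end before time $m$ with probability tending to one, and the estimator has the required rate. The rate carries over to $P_\vartheta$, because the likelihood ratio on $(0,m]$ is bounded in $L^2$ by Lemma A.1(b).

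Partition $\mathbb R^d$ by a uniformly shifted grid of cubes with side $B/\sqrt m$. Let $\pi(\theta)$ be the point of a fixed finite $m^{-1/2}$-net of $\Theta$ that is closest to the center of the cube containing $\theta$. Then $|\pi(\theta)-\theta|\le(\sqrt dB+1)/\sqrt m$. Apply the kernel constructed above with $\theta_0=\pi(\tilde\theta)$. Comparison with the kernel for $\theta_0=\pi(\vartheta(0))$ bounds the error by
$$P\big(\pi(\tilde\theta)\ne\pi(\vartheta(0))\big)+o(1)\le\mathbb E\min\big(1,\sqrt{dm}\,|\tilde\theta-\vartheta(0)|/B\big)+o(1).$$
Let $T\to\infty$ and then $B\to\infty$. $\square$

**Proof of Theorem 2.5:** Take $m=\lfloor T^{2\beta/(2\beta+1)}\rfloor$, so that $\vartheta$ varies by at most $H/\sqrt m$ on each block. The inner sum in $[\cdot]^2$ is at most $H^2(m(s/T)^{2\beta}+s/m)$, which gives $V_j\le C\log(em)/m$. Use only the crude predictor of Appendix A.4, with a large constant $n_0$. It satisfies $\mathbb Ee^{4C_0b_j^2}\le C_B$. The bound (1) becomes
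$$C_B\,n\log(em)/m\le C_B\,T^{(1-2\beta)/(2\beta+1)}\log(eT)\to0 ,$$
with constants depending also on $\beta$ and $H$. The initial value is handled as before. $\square$

## 4 Summary

For a known regular family of life time distributions, a renewal process with many small changes in rate and variance can be treated as a Gaussian mean change model when $K\delta^2\log(eT/K)\to0$. Tests, estimators and lower bounds for bounded losses then pass from either model to the other. On the classes of Definition 2.3 the condition is necessary, unless the skewness coefficient vanishes identically.

We have not determined the threshold in that exceptional case, which includes the Weibull scale family with shape $3/2$. The transformation also uses the parametric family, so the result does not cover a completely unknown life time distribution.

## A Appendix

We call $(j-1,j]$ the $j$-th *cell*. We write $M$ for the compensated counting process, $\varphi_\theta:=\nabla_\theta\log r_\theta$ and $w(x):=\max(1,x^{-c_*/2})$. Note that $l^qe^{sl}\le C_qw$ for every $q$ and all $s\le c_*/4$.

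### A.1 Preliminaries

Let $U$ be a function of independent variables, and let $U^{(i)}$ result from resampling the $i$-th one. Burkholder's inequality for the Doob martingale gives
$$\|U-\mathbb EU\|_p^2\le C_p\sum_i\|U-U^{(i)}\|_p^2,\qquad p\ge2.\tag{2}$$
If $U$ also depends on a further independent variable $G$, then (2) holds with $\mathbb E[U|G]$ in place of $\mathbb EU$.

In a regenerative sequence, resampling $\omega_i$ changes $X_j$ with probability at most $Ce^{-c|i-j|}$. The inequalities of Hölder and Young then give
$$\Big\|\sum_j\langle g_j,X_j-\mathbb EX_j\rangle\Big\|_p\le C_p|g|_2 .\tag{3}$$
This remains true if $F$ depends on $j$, with uniform moment bounds. Variables separated by a gap $s$ can be made independent outside an event of probability $Ce^{-cs}$. Hence the joint cumulants of any fixed order are absolutely summable once one index is fixed.

With $\gamma_t:=\log(r_{\vartheta(t)}/r_\theta)(a_t)$, the likelihood ratio under $P_\theta$ satisfies
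$$\log L^P=\int\gamma_t\,dM_t-\int(e^{\gamma_t}-1-\gamma_t)\,r_\theta(a_t)\,dt .\tag{4}$$

**Lemma A.1.** *The following holds uniformly in the parameters, the initial age and $m\in\mathbb N$, for each $p\geq2$.*

*(a) Let $A_m:=\int_0^mw(a_t)r_{\vartheta(t)}(a_t)dt$. There is $s_0>0$ with $\mathbb E_\vartheta e^{sA_m}\le e^{Csm}$ for $0\le s\le s_0$. Further, $\|A_m\|_p\le C_pm$. If $g$ is predictable and $|g_t|\le c_j\,l(a_t)$ on cell $j$, then $\|\int_0^mg\,dM\|_p\le C_p(\sum_jc_j^2)^{1/2}$.*

*(b) There is $\eta_p>0$ such that $\mathbb E_\theta(L^P)^p\le e^{C_pm\eta^2}$ whenever $\eta=\sup_{(0,m]}|\vartheta-\theta|\le\eta_p$.*

*(c) For constant $\theta$, the process and its stationary version can be generated from the same i.i.d. variables $\omega_j$ so that they agree after the first mark. Functionals of single cells of the stationary version, if they have all moments, are regenerative.*

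**Proof:** (a) Each new life time exceeds $1$ with probability bounded away from zero. So $N_1$ has a uniformly geometric tail. Let $\Lambda$ be the compensator at time $1$. Then $A_1\le C(N_1+1)+\Lambda$ and $\mathbb E\exp((1-e^{-1})\Lambda-N_1)\le1$. Hölder's inequality gives $\mathbb Ee^{s_0A_1}\le C$ for small $s_0$. Jensen's inequality and the Markov property give the claims on $A_m$.

By the Burkholder–Rosenthal inequality and $l^q\le C_qw$, the integral of $g$ over cell $j$ has $L^p$-norm at most $C_pc_j$. Burkholder's inequality sums these bounds.

(b) The variable $\mathcal E:=\exp(\int2p\gamma\,dN-\int(e^{2p\gamma}-1)r_\theta\,dt)$ has mean at most one, and
$$(L^P)^p=\mathcal E^{1/2}\exp\int\big[\tfrac12(e^{2p\gamma}-1)-p(e^\gamma-1)\big]r_\theta\,dt .$$
Since $|\gamma|\le C\eta l$, the square bracket is at most $C_p\eta^2w$. Apply the Cauchy–Schwarz inequality and (a).

(c) From any age, an event occurs in $(0,1/4]$ with probability bounded below. The next event then has a density bounded below on $[1/2,3/4]$. With probability bounded below, no further event follows before time $1$. Thus the transition law of the age over one cell dominates $\epsilon$ times the uniform law on $[1/4,1/2]$.

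Let a mark indicate that this component is used, and draw the events in the cell conditionally on the ages at its two ends. After a mark, the age is independent of the past. $\square$

The stationary age has density $(1-F_\theta)/\mu_\theta$. Further, $\psi_\theta(\xi)=\varphi_\theta(\xi)-\int_0^\xi\varphi_\theta r_\theta$ is the integral $\int\varphi_\theta\,dM$ over one life time. Therefore, in the stationary version,
$$\mathbb E\big[(\varphi_\theta\varphi_\theta^\top r_\theta)(a_t)\big]=\mu_\theta^{-1}\mathbb E_\theta[\varphi_\theta(\xi)\varphi_\theta(\xi)^\top]=I(\theta).\tag{5}$$

### A.2 Proof of Proposition 3.2

Outline: We deform $X$ continuously into a Gaussian vector and bound the velocity of the resulting flow. Such interpolations are used by Ledoux et al. (2015), and with exchangeable pairs by Bonis (2020) and Fang and Koike (2023). The resampling decomposition is related to Chatterjee (2008). The new feature is that the noise depends on the frequency, so that fine scales become Gaussian first.

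**Step 1: Passing to the cycle.** Replace $F$ by its conditional expectation given its first $m$ arguments, and reduce all indices modulo $m$ to $\{1,\dots,m\}$. The new variable $\tilde X_j$ equals $X_j$ if one of $\omega_1,\dots,\omega_{j-1}$ is marked. Hence $\sum_j\|\tilde X_j-X_j\|_4\le C$, and the replacement costs $C|h|_\infty$. From now on $X$ denotes the cyclic vector. It still satisfies (3).

We use the unitary Fourier transform on $\mathbb Z_m$, with frequencies $k\in(-\pi,\pi]$. The covariance of $X$ is block circulant, and each Fourier coefficient was changed by $O(m^{-1/2})$ in $L^2$. So in operator norm
$$\|\mathrm{Cov}(X)-1\|\le Cm^{-1/2}.\tag{6}$$
For bounded $m$ the proposition holds for any coupling, so we assume that $m$ is large.

**Step 2: A conditional estimate.** Let $G$ be an independent standard normal vector in $(\mathbb R^d)^m$. Let $R$ be a positive, even, scalar Fourier multiplier. Denote the convolution kernel of $R^2$ by $\chi$, and put $\rho^2:=\chi(0)$.

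**Lemma A.2.** *There is $\tau_0$ such that for all $\tau\ge\tau_0$, all such $R$ and all $g$,*
$$\big\|\mathbb E[\langle g,X-RG\rangle\mid RX+G]\big\|_4\le C|g|_2\Big\{m^{-1/2}+\tau^{-4}+\rho e^{C\tau^2\rho^2}+\Big(\sum_{q\ge3}\frac{(3\tau^2)^q}{q!}|\chi|_q^q\Big)^{1/2}\Big\}.$$

**Proof:** Let $\omega'$ be an independent copy of $\omega$, and let $X'$ be the corresponding copy of $X$. Let $X_{j,s}$ be $X_j$ computed with $\omega'$ in place of $\omega$ at the $s$ sites $j,\dots,j-s+1$. For $i=j-s$ with $0\le s<m$, put $d_{ji}:=X_{j,s}-X_{j,s+1}$. Then $\sum_id_{ji}=X_j-X_j'$.

Let $X^{(i)}$ be $X$ with only $\omega_i$ replaced by $\omega_i'$, and put
$$\zeta_i:=X^{(i)}-X,\qquad J_i:=\mathbf 1\{|\zeta_i|_1\le\tau\},\qquad D_i:=\sum_j\langle g_j,d_{ji}\rangle .$$
Call a site *doubly marked* if both $\omega$ and $\omega'$ are marked there. A doubly marked site strictly between $i$ and $j$, in forward direction, forces $d_{ji}=\zeta_{ij}=0$. So all $L^p$-norms of these variables decay exponentially in $s$. In particular $|\zeta_i|_1$ has bounded moments, and $\|1-J_i\|_p\le C_p\tau^{-4}$.

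Exchanging $\omega_i$ and $\omega_i'$ swaps $X$ and $X^{(i)}$, reverses the signs of $D_i$ and $\zeta_i$, and preserves $J_i$. Put $\mathcal E_i:=\exp(\langle R\zeta_i,G\rangle-|R\zeta_i|_2^2/2)$. For bounded $\phi$, this symmetry and a Gaussian shift give
$$\mathbb E[D_iJ_i\,\phi(RX+G)]=-\mathbb E[D_iJ_i\,\phi(RX+R\zeta_i+G)]=-\mathbb E[D_iJ_i\mathcal E_i\,\phi(RX+G)].$$
Since $X'$ is centered and independent of $RX+G$, it follows that $\langle g,X\rangle$ has the same conditional expectation given $RX+G$ as
$$\Xi:=\sum_iD_iU_i,\qquad U_i:=(1-J_i)+\tfrac12J_i(1-\mathcal E_i).$$

*The fluctuation of $\Xi$.* As $|R\zeta_i|_2\le\rho|\zeta_i|_1$, we have $\|U_i\|_{16}\le u:=C(\tau^{-4}+\rho e^{C\tau^2\rho^2})$. Resample the pair $(\omega,\omega')$ at a site $i'$. This leaves $d_{ji}U_i$ unchanged if both open arcs between $i$ and $i'$ contain a doubly marked site. By Hölder's inequality, the change has $L^4$-norm at most $Cu\,e^{-c\,\mathrm{dist}(i,j)-c\,\mathrm{dist}(i,i')}$. Hence (2) and Young's inequality give
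$$\|\Xi-\mathbb E[\Xi|G]\|_4\le Cu|g|_2 .$$

*The mean of $\Xi$ given $G$.* Expand $\mathcal E_i=\sum_q\mathcal I_q((R\zeta_i)^{\otimes q})/q!$ in Wiener chaos, where $\mathbb E\,\mathcal I_q(f)^2=q!|f|_2^2$ for symmetric $f$. By the sign symmetry, all terms of even order in $\mathbb E[\Xi|G]$ vanish. The term of order one is $\langle g,SRG\rangle$, where
$$S:=-\tfrac12\sum_i\mathbb E[J_i\,d_{\cdot i}\zeta_i^\top]$$
is block circulant. Without the factors $J_i$, the sign symmetry turns this sum into $\sum_i\mathbb E[d_{\cdot i}X^\top]=\mathrm{Cov}(X)$. Bounding row and column sums and using (6), we get
$$\|S-1\|\le C(m^{-1/2}+\tau^{-4})\le\tfrac12\tag{7}$$
for large $m$ and $\tau_0$.

The term of order $q\ge3$ is $-\mathcal I_q(f_q)/(2\,q!)$, where $f_q=\sum_i\mathbb E[D_iJ_i(R\zeta_i)^{\otimes q}]$. Let $e_x$ be the unit vectors of $\mathbb R^{\mathbb Z_m}$. Shift invariance gives
$$f_q=\mathbb E\Big[J_0\sum_ic_i\Big(\sum_xRe_{i+x}\otimes\zeta_{0x}\Big)^{\otimes q}\Big],\qquad c_i:=\sum_s\langle g_{i+s},d_{s0}\rangle .$$
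For fixed $x_1,\dots,x_q$,
$$\Big|\sum_ic_i\,Re_{i+x_1}\otimes\dots\otimes Re_{i+x_q}\Big|_2^2=\sum_{i,i'}c_ic_{i'}\chi(i-i')^q\le|c|_2^2\,|\chi|_q^q .$$
Since $|c|_2\le|g|_2\sum_s|d_{s0}|$, we obtain $|f_q|_2\le C|g|_2\tau^q|\chi|_q^{q/2}$. By Gaussian hypercontractivity, the terms of order at least three together have squared $L^4$-norm at most $\sum_{q\ge3}3^q|f_q|_2^2/q!$.

This proves the asserted bound with $X-SRG$ in place of $X-RG$. Finally, $\mathsf B:=(1+R^2)(1+SR^2)^{-1}$ has norm at most $2$ by (7). As $R$ commutes with $S$,
$$X-RG=\mathsf B(X-SRG)+\mathsf B(S-1)(1+R^2)^{-1}(R^2X+RG).$$
Apply the bound just proved to $\mathsf B^\top g$. Estimate the last term by (3) and (7). $\square$

**Step 3: Choice of the noise.** Put $\bar k:=\max(|k|,\pi/m)$. For $t\ge0$ and a large constant $\alpha$, let
$$v_t(k):=\alpha\big(\bar k+(t\bar k)^{3/5}+(t\bar k)^2\big),\qquad R_t:=v_t^{-1/2}.$$
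We claim that for $t>0$
$$\big\|\mathbb E[\langle g,X-R_tG\rangle\mid R_tX+G]\big\|_4\le C|g|_2\big(m^{-1/2}+\max(t^{-3/4},t^{-1/2})\big).\tag{8}$$
Let $n_p:=m^{-1}\sum_kv_t(k)^{-p}$. By monotonicity, this is at most the corresponding integral over $\bar k\in(0,\pi)$. We have $\rho^2=n_1$. For $q\ge3$, the Hausdorff–Young inequality gives $|\chi|_q^q\le n_p^{q-1}$ with $p=q/(q-1)\le3/2$.

For $t\ge1$, substituting $t\bar k$ gives $n_p\le C\alpha^{-p}/t$ for $1\le p\le3/2$. So $\rho^2\le C/t$ and $|\chi|_q^q\le\alpha^{-q}(C/t)^{q-1}$. Lemma A.2 with $\tau=\tau_0t^{1/8}$ yields (8).

For $t\le1$, split the integral at $\bar k=t^{3/2}$, where $\bar k=(t\bar k)^{3/5}$. This gives
$$\rho^2\le C\alpha^{-1}\log(e/t),\qquad|\chi|_q^q\le\alpha^{-q}(Cq)^{q-1}t^{-3/2},$$
with $C$ independent of $\alpha$. Take $\tau=\tau_0$. For large $\alpha$, the series in Lemma A.2 is at most $Ct^{-3/2}$, and $\rho e^{C\tau_0^2\rho^2}\le Ct^{-3/4}$. This proves (8).

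**Step 4: One frequency band.** Set $X(t):=(1+v_t)^{-1/2}(X+v_t^{1/2}G)$. Then $X(\infty)=G$ and
$$\dot X(t)=-\beta_t(X-R_tG),\qquad \beta_t:=\tfrac12\dot v_t(1+v_t)^{-3/2}.$$
The laws of $X(t)$ solve the continuity equation with velocity field $\mathbb E[\dot X(t)\mid X(t)=\cdot\,]$. The curve has finite length in $L^2$, so we may parametrize it by arc length. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) then provides a random integral curve of this field with the same marginal laws.

Start this curve at $X(0)$ and call its endpoint $Z$. Then $Z$ is standard normal, and
$$\|\langle h,X-Z\rangle\|_4\le\|\langle h,X-X(0)\rangle\|_4+\int_0^\infty\big\|\mathbb E[\langle\beta_th,X-R_tG\rangle\mid R_tX+G]\big\|_4\,dt .$$

Let $|h|_2=1$, and let the spectrum of $h$ lie in a band $\{y\le\bar k<2y\}$ with $y=2^b\pi/m$ and $b\ge0$. On this band, $v_t$ and $\beta_t$ are comparable to their values at $\bar k=y$. The first term on the right is at most $C\sqrt y$ by (3).

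Let $t_0:=\min(1,y^{2/3})$. On $[0,t_0]$ we drop the conditioning and obtain $C\int_0^{t_0}\dot v_tv_t^{-1/2}dt\le C\sqrt y$. Beyond $t_0$ we use (8), together with $\int\beta_t\,dt\le1$ and $\beta_t\le Ct^{-1}\min(1,(ty)^{3/5})$. Up to a constant, this part is at most
$$m^{-1/2}+y^{3/5}\int_{t_0}^1t^{-23/20}\,dt+\int_1^\infty\min\big(1,(ty)^{3/5}\big)t^{-3/2}\,dt\le C\sqrt y .$$
Thus, for all $h$ with spectrum in the band,
$$\|\langle h,X-Z\rangle\|_4\le C\sqrt y\,|h|_2.\tag{9}$$

**Step 5: Summing the bands.** Apply an independent uniform cyclic shift to $(\omega_j,Z_j)_{j\le m}$. This preserves the marginal laws and (9), and it makes the joint law shift invariant.

Let $\mathsf P_b$ be the projection on band $b$. The inequalities of Littlewood–Paley and Minkowski give
$$|u|_4^2\le C\sum_b|\mathsf P_bu|_4^2\qquad\text{for }u:\mathbb Z_m\to\mathbb R .$$
The constant does not depend on $m$, since the inequality passes from the circle to $\mathbb Z_m$ by the Marcinkiewicz–Zygmund sampling inequality (Zygmund, 2002, Chapters X and XV). For even $m$, the single frequency $\pi$ is split off first.

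Apply this to $u(s)=\sum_j\langle h_{j+s},X_j-Z_j\rangle$. Taking $L^2$-norms over the randomness, and using shift invariance and (9), we get
$$\|\langle h,X-Z\rangle\|_4^2\le C\sum_b\|\langle\mathsf P_bh,X-Z\rangle\|_4^2\le C\sum_k\bar k\,|\hat h(k)|^2 .$$
The zero frequency contributes at most $C|h|_\infty^2$. The others contribute at most $C[h]^2$, because $\sum_{s\le m}s^{-2}\sin^2(ks/2)\ge c|k|$. $\square$

### A.3 Proof of Lemma 3.3

The left-hand side is at most $2$, so we may assume that $\eta$ is small. Write $I=I(\theta)$ and $h=\vartheta-\theta$. In the stationary version put
$$X_j:=I^{-1/2}\int_{j-1}^j\varphi_\theta(a_t)\,dM_t .$$
These are martingale differences. By Lemma A.1 and (5), they satisfy the assumptions of Proposition 3.2 uniformly in $\theta$. Let $Z_j$ be the coupled normal vectors.

The matrix $O:=\dot\Psi(\theta)I^{-1/2}$ has orthonormal columns. So we can construct a Brownian motion $W$ with $O^\top(W_j-W_{j-1})=Z_j$. Put $Y_t=\Psi(\theta)t+W_t$, and generate $N$ from the age $a$ and the $\omega_j$. This defines $\Pi_{\theta,a}$.

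In (4) we have $\gamma=\langle h,\varphi_\theta\rangle+O(\eta^2l)$ and $e^\gamma-1-\gamma=\frac12\langle h,\varphi_\theta\rangle^2+O(\eta^3w)$. We make four replacements, with the following costs in $L^4$.

- Dropping the two remainders costs $C(\sqrt m\,\eta^2+m\eta^3)$, by Lemma A.1(a).
- Passing to the stationary version costs $C\eta$, by Lemma A.1(a) and (c).
- Replacing $h(t)$ by $h(\lceil t\rceil)$ in the martingale costs $C\sqrt V$, by Lemma A.1(a).
- Replacing $\int\langle h,\varphi_\theta\rangle^2r_\theta\,dt$ by its mean costs $C\sqrt m\,\eta^2$, by (3).

Hence
$$\log L^P=\sum_j\langle I^{1/2}h(j),X_j\rangle-\frac12\int_0^mh^\top Ih\,dt+\mathrm{rem},\qquad\|\mathrm{rem}\|_4\le C\big(\eta(1+m\eta^2)+\sqrt V\big).$$
Since $\Psi(\vartheta)-\Psi(\theta)=\dot\Psi(\theta)h+O(\eta^2)$, the Cameron–Martin formula gives the same expansion for $\log L^Q$, with $Z_j$ in place of $X_j$. Proposition 3.2 yields
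$$\|\log L^P-\log L^Q\|_4\le C\big(\eta(1+m\eta^2)+\sqrt V\big).$$
Now use $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$ and the Cauchy–Schwarz inequality. Both likelihood ratios have $L^2$-norm at most $e^{Cm\eta^2}$, by Lemma A.1(b) and a Gaussian computation. $\square$

### A.4 Proof of Lemma 3.4

Outline: One predictor has a small cumulative error, and a second has Gaussian tails. We use the first unless it is far from the second. The first follows the mixture argument of Yang and Barron (1999).

Extend $\vartheta$ constantly to $[0,nm]$ and put $\vartheta_j:=\vartheta(jm)$. The variables $y_j:=(Y_{jm}-Y_{(j-1)m})/\sqrt m$ are independent and normal, with identity covariance and means $\nu_j$. We have $|\nu_j-\sqrt m\,\Psi(\vartheta_j)|\le C\,\mathbf 1\{k_j>0\}$, where $k_j$ is the number of jumps in block $j$.

*The accurate predictor.* Let $\Theta'$ be a minimal $\sqrt{K/T}$-net of $\Theta$. Let $\mathcal S$ be the set of sequences in $(\Theta')^n$ with at most $K$ changes. Then $\log|\mathcal S|\le CK\mathcal L$. Rounding $(\vartheta_j)$ gives $s^*\in\mathcal S$ with
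$$\sum_j|\nu_j-\sqrt m\,\Psi(s_j^*)|^2\le C(K+nmK/T)\le CK .$$
Let $\bar Q$ be the uniform mixture over $s\in\mathcal S$ of the laws $\bigotimes_j\mathcal N(\sqrt m\,\Psi(s_j),1)$. Let $\bar Q_j$ be its conditional law of $y_j$ given the past. The chain rule for the Kullback–Leibler divergence gives
$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathcal N(\nu_j,1)\,\|\,\bar Q_j\big)\le\log|\mathcal S|+CK\le CK\mathcal L .$$

Choose $u_j\in\Theta'$ such that $\mathcal N(\sqrt m\,\Psi(u_j),1)$ is closest to $\bar Q_j$ in Hellinger distance. The squared Hellinger distance is at most the divergence. For $\mathcal N(x,1)$ and $\mathcal N(x',1)$ it is of order $\min(1,|x-x'|^2)$. Comparing $u_j$ with $s_j^*$ by the triangle inequality gives
$$\sum_j\mathbb E\min\big(1,m|u_j-\vartheta_j|^2\big)\le CK\mathcal L .\tag{10}$$

*The crude predictor.* Let $n_0:=\lceil C_1\mathcal L\rceil$. For $j\le n_0$ put $u_j':=\theta_0$. For $j>n_0$, choose $u_j'$ in a finite $m^{-1/2}$-net of $\Theta$ such that $\sqrt m\,\Psi(u_j')$ is closest to the mean of $y_{j-n_0},\dots,y_{j-1}$. Over $n_0+1$ blocks, $\vartheta$ varies by at most $(C_1+3)/\sqrt m$. Hence
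$$\sqrt m\,|u_j'-\vartheta_j|\le B_1+C_2|z_j|/\sqrt{n_0},$$
where $z_j$ is a standard normal vector. Here $B_1$ depends on $B$ and $C_1$, while $C_2$ does not.

*The combination.* Put $\hat\theta_j:=u_j$ if $\sqrt m\,|u_j-u_j'|\le B_1+2$, and $\hat\theta_j:=u_j'$ otherwise. Then always $b_j\le2B_1+3+C_2|z_j|/\sqrt{n_0}$. Let $E_j:=\{C_2|z_j|\le\sqrt{n_0}\}$. For large $C_1$,
$$\mathbb Ee^{4C_0b_j^2}\le C_B,\qquad Q_\vartheta(E_j^c)\le Ce^{-2\mathcal L}.$$
This proves the first assertion, and the bound $C_Bn$ in the second.

By the Cauchy–Schwarz inequality, the events $E_j^c$ contribute at most $C_Bne^{-\mathcal L}\le C_BK$ to the sum. On $E_j$ we have $\hat\theta_j=u_j$ whenever $\sqrt m\,|u_j-\vartheta_j|\le1$. So on $E_j$
$$b_j\le C_B\min\big(1,\sqrt m\,|u_j-\vartheta_j|\big)+\mathbf 1\{k_j>0\},$$
and (10) completes the proof. $\square$

### A.5 Proof of Theorem 2.4(b)

Choose an interior point $\theta_0$ and a unit vector $v$ with $\kappa:=\kappa(\theta_0,v)>0$. This is possible because the coefficient is continuous in $\theta$ and odd in $v$. Put $\theta_s:=\theta_0+sv$ and $\iota:=v^\top I(\theta_0)v$. Write $\varphi:=\langle v,\varphi_{\theta_0}\rangle$ and $\psi:=\langle v,\psi_{\theta_0}(\xi)\rangle$.

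**Lemma A.3.** *(a) As $\delta\to0$,*
$$\mathrm{KL}(f_{\theta_\delta}\|f_{\theta_0})/\mu_{\theta_\delta}=\tfrac12|\Psi(\theta_\delta)-\Psi(\theta_0)|^2+\tfrac1{12}\kappa\delta^3+O(\delta^4).$$
*(b) In the stationary process with parameter $\theta_0$, the score $S(t):=\int_0^t\varphi(a_s)\,dM_s$ satisfies $\mathbb ES(t)^3/t\to\kappa$.*

**Proof:** (a) Expand around $\theta_{\delta/2}$. Let $g',g'',g'''$ be the derivatives of $\log f_{\theta_s}(\xi)$ at $s=\delta/2$. Bartlett's identity $\mathbb E[g'''+3g'g''+g'^3]=0$ shows that the divergence equals $\frac{\delta^2}2\mathbb Eg'^2+\frac{\delta^3}{12}\mathbb Eg'^3+O(\delta^4)$. Divide by $\mu_{\theta_\delta}=\mu_{\theta_{\delta/2}}+\frac\delta2\langle v,\nabla\mu_{\theta_0}\rangle+O(\delta^2)$, and use
$$|\Psi(\theta_\delta)-\Psi(\theta_0)|^2=\delta^2v^\top I(\theta_{\delta/2})v+O(\delta^4).$$

(b) Write $\mu=\mu_{\theta_0}$. Itô's formula gives
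$$\mathbb ES(t)^3=t\mu^{-1}\mathbb E\varphi(\xi)^3+3\,\mathbb E[S(t)\langle S\rangle_t].$$
Over one life time it gives $\mathbb E\psi^3=\mathbb E\varphi(\xi)^3+3\,\mathbb E[\psi D]$, where $D:=\int_0^\xi\varphi^2r_{\theta_0}$ has mean $\iota\mu$. By the covariance formula for cumulative processes (Smith, 1955), $t^{-1}\mathbb E[S(t)\langle S\rangle_t]\to\mu^{-1}\mathbb E[\psi(D-\iota\xi)]$. The limit in (b) is therefore $\mu^{-1}(\mathbb E\psi^3-3\iota\,\mathbb E[\psi\xi])=\kappa$. $\square$

Suppose that along a subsequence $\Delta_{\rm LC}\to0$ while $K\delta^2\mathcal L\ge c_0>0$. Decreasing $\delta$ shrinks the class, so we may assume $K\delta^2\mathcal L=c_0$. Since $K\mathcal L\ge\log T$, we then have $\delta\to0$. Along a further subsequence, one of the following two cases holds. In each we derive a contradiction.

#### Case 1: Rare changes, $T/K\ge\delta^{-10}$

Outline: Equivalence forces the two log-likelihood ratios to have the same limit law, by an information spectrum argument as in Verdú and Han (1994). This contradicts Lemma A.3(a).

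Let $k:=\lfloor K/2\rfloor$, $n:=\lceil\sqrt{T/K}\rceil$ and $\ell:=\lceil c_1\delta^{-2}\mathcal L\rceil$, with a small constant $c_1>0$. Eventually $kn\ell\le T$. Form $k$ groups of $n$ disjoint slots of length $\ell$. As a prior, select one slot uniformly and independently from each group. Let $\vartheta=\theta_\delta$ on the selected slots and $\vartheta=\theta_0$ elsewhere. These paths belong to $\mathcal C(T,K,\delta)$.

In either model, let $L_\vartheta$ be the likelihood ratio against the constant path $\theta_0$, and let $\bar L$ be its prior mean. Conditioning slot by slot and using Lemma A.1(b), we get
$$\mathbb E_{\theta_0}\bar L^2\le\big(1+e^{C\delta^2\ell}/n\big)^k\le\exp(Ckn^{-1/2})\le2$$
eventually. Here we used that $c_1$ is small, that $k\le c_0\delta^{-2}$ and that $n\ge\delta^{-5}$.

Write $P$ and $Q$ for the joint laws of path and observation. Let $x\in\mathbb R$ and $s>0$. From $N$ form the list $\{\vartheta':\log L^P_{\vartheta'}>x+2s\}$ if $\bar L^P\le e^s$, and the empty list otherwise. By Markov's inequality, its prior mass is at most $e^{-x-s}$. It contains the true path with probability at least $P(\log L_\vartheta^P>x+2s)-2e^{-s}$.

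By equivalence, a randomized list based on $Y$ achieves the same up to $o(1)$. On the other hand, a change of measure shows that any list of this prior mass contains the true path with $Q$-probability at most $Q(\log L^Q_\vartheta>x)+e^{-s}$. Thus, uniformly in $x$,
$$P(\log L^P_\vartheta>x+2s)\le Q(\log L^Q_\vartheta>x)+3e^{-s}+o(1).$$
The same holds with the models exchanged.

Under $Q$ we have $\log L_\vartheta^Q\sim\mathcal N(\sigma^2/2,\sigma^2)$, where $\sigma^2=k\ell\,|\Psi(\theta_\delta)-\Psi(\theta_0)|^2\asymp\delta^{-2}$. Taking $s=\delta^{-1/2}$, we conclude that under $P$
$$(\log L^P_\vartheta-\sigma^2/2)/\sigma\ \xrightarrow{\ d\ }\ \mathcal N(0,1).\tag{11}$$

Under $P_\vartheta$, however, with integrals over the selected slots,
$$\log L_\vartheta^P=\int\gamma\,dM+\int(e^{-\gamma}-1+\gamma)\,r_{\theta_\delta}\,dt .$$
The martingale is centered and has variance at most $Ck\ell\delta^2\le C\sigma^2$. By Lemma A.1 and (3), each slot contributes $\ell\,\mathrm{KL}(f_{\theta_\delta}\|f_{\theta_0})/\mu_{\theta_\delta}$ to the second integral, up to $C\delta^2\sqrt\ell$ in $L^2$. These errors sum to $O(\sigma/\sqrt{\mathcal L})=o(\sigma)$.

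By Lemma A.3(a), the variable in (11) is therefore bounded in $L^2$, and its mean is $\kappa k\ell\delta^3/(12\sigma)+o(1)$. This stays away from zero, which contradicts (11) by uniform integrability.

#### Case 2: Frequent changes, $T/K<\delta^{-10}$

Outline: We construct a convex functional that collects the skewness from all dyadic scales, in the spirit of Ajtai et al. (1984). It defines a decision problem in which the point process does better than any procedure based on $Y$.

Here $K\to\infty$. For a large constant $J_0$ put
$$J:=\max(J_0,\lfloor\mathcal L/100\rfloor),\qquad m:=2^J,\qquad k:=\lfloor2^{-J_0}K\rfloor .$$
Then $km\le T$, $m\le C\delta^{-1/10}$ and $kJ\delta^2\asymp1$. Take $k$ consecutive segments of length $m$. For each segment draw independently a uniform sign $\varepsilon_i$ and a uniform $\tau_i\in\{1,\dots,m\}$. Let $\vartheta=\theta_0+\varepsilon_i\delta v/2$ on the first $\tau_i$ cells of segment $i$, and $\vartheta=\theta_0$ elsewhere. These paths belong to $\mathcal C(T,K,\delta)$.

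Let $S_i(s)$ be $\iota^{-1/2}\int\varphi(a_t)(dN_t-r_{\theta_0}(a_t)dt)$, integrated over the first $s$ cells of segment $i$. Put $\eta:=\delta\sqrt\iota/2$. Write $\mathbb E_0$ for the expectation over one segment under the constant path $\theta_0$, with arbitrary initial age. By (4) and Lemma A.1, the likelihood ratio of segment $i$ is
$$1+\varepsilon_i\eta S_i(\tau_i)+O_{L^p}(\delta^2m)\qquad\text{for every }p.\tag{12}$$
In the Gaussian model the same expansion holds, with a standard Gaussian random walk $W_i$ in place of $S_i$.

*The functional.* Give $\mathbb R^m$ the inner product $(x,y):=m^{-1}\sum_sx(s)y(s)$. Let $B$ run through the dyadic subintervals of $\{1,\dots,m\}$ with $|B|\ge2^{J_0}$. Let $\chi_B$ be $-1$ on the left half of $B$, $+1$ on the right half, and zero elsewhere. Define
$$Z_B(x):=|B|^{-3/2}\sum_s\chi_B(s)x(s),\qquad \Phi(x):=\frac1m\sum_B|B|^{3/2}\phi(Z_B(x)),\qquad\phi(z):=z^4+z^3+z^2 .$$
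The functional $\Phi$ is convex, with gradient $\nabla\Phi=\sum_B\phi'(Z_B)\chi_B$. The $\chi_B$ are orthogonal, so
$$(\nabla\Phi,\nabla\Phi)=\frac1m\sum_B|B|\,\phi'(Z_B)^2 .\tag{13}$$

The variable $Z_B(S_i)$ is a sum of the increments of $S_i$ with hat-shaped weights $g_j\ge0$. These satisfy
$$g_j\le\min(j,|B|)\,|B|^{-3/2},\qquad |g_{j+1}-g_j|\le|B|^{-3/2},\qquad\sum_jg_j^3\sim\tfrac1{32}|B|^{-1/2}.$$
So $Z_B(S_i)$ has bounded moments, and passing to the stationary version changes it by $O_{L^4}(|B|^{-3/2})$.

In the stationary version its variance equals that of $Z_B(W_i)$. By summability of cumulants, its fourth cumulant is $O(1/|B|)$. By Lemma A.3(b), its third moment is $(\kappa\iota^{-3/2}+o(1))\sum_jg_j^3$ as $|B|\to\infty$. For large $J_0$ we obtain
$$\mathbb E_0\phi(Z_B(S_i))-\mathbb E_0\phi(Z_B(W_i))\ge c|B|^{-1/2}.$$
Put $\Phi_0:=\mathbb E_0\Phi(W_i)$. Summing over the $J-J_0+1$ scales gives
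$$\mathbb E_0\Phi(S_i)\ge\Phi_0+cJ .\tag{14}$$

Let $A_i:=\nabla\Phi(S_i)$, and define the following functions of the path and the point process:
$$U_i:=\varepsilon_iA_i(\tau_i)-\eta(A_i,S_i)+\eta\Phi(S_i),\qquad\Gamma:=\frac1{\sqrt{kJ}}\sum_{i=1}^k(U_i-\eta\Phi_0).$$

*The value in the renewal model.* Under $\mathbb E_0$, for every $p$, the variables $(A_i,A_i)$ and $A_i(s)$ are $O_{L^p}(J)$, while $S_i(s)$ and $\Phi(S_i)$ are $O_{L^p}(\sqrt m)$. Condition on the paths and observations of the earlier segments. By (12) and (13), $U_i$ has conditional mean $\eta\,\mathbb E_0\Phi(S_i)+o(\delta)$ and conditional second moment at most $CJ$. With (14) and $kJ\delta^2\asymp1$, we get
$$\Gamma\ge c_2+\Xi_P,\tag{15}$$
where $c_2>0$ and $\Xi_P$ is centered and bounded in $L^2$. Moreover, $(A_i,A_i)/J$ has bounded conditional first and second moments. So for a suitable constant $C_3$,
$$\sum_i(A_i,A_i)\le C_3kJ\qquad\text{with probability tending to one.}\tag{16}$$

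*The value in the Gaussian model.* By equivalence, we can generate from $Y$ a point process $N^*$ such that $(\vartheta,N^*)$ is within $o(1)$ of $(\vartheta,N)$ in total variation. Compute $S_i$, $A_i$ and $\Gamma$ from $N^*$. Then (16) still holds. Put
$$x_i(s):=\eta^{-1}m\,\mathbb E[\varepsilon_i\mathbf 1\{\tau_i=s\}\mid Y].$$
Convexity gives $\Phi(S_i)-(A_i,S_i)\le\Phi(x_i)-(A_i,x_i)$. Hence
$$\Gamma\le\frac1{\sqrt{kJ}}\sum_i\big[\varepsilon_iA_i(\tau_i)-\eta(A_i,x_i)\big]+\frac\eta{\sqrt{kJ}}\sum_i\big[\Phi(x_i)-\Phi_0\big].\tag{17}$$

The $x_i$ are i.i.d. Bayes' formula and (12) give $x_i(s)=W_i(s)+O_{L^p}(\delta m)$ under $\mathbb E_0$. Here the denominator in Bayes' formula has bounded negative moments, by Jensen's inequality. Changing the measure by (12), we find $\mathbb E\Phi(x_i)=\Phi_0+o(1)$ and $\mathrm{Var}\,\Phi(x_i)\le Cm$. So the second term in (17) tends to zero in probability.

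Given $(Y,N^*)$, the pairs $(\varepsilon_i,\tau_i)$ are independent, and the summands of the first term in (17) are centered. The $2km$ log-likelihood ratios of single segments are Gaussian given $\vartheta$, with means and standard deviations $O(\delta\sqrt m)$. Since $km$ is polynomial in $1/\delta$, they all tend to zero uniformly in probability. Thus, with probability tending to one, all posterior probabilities of the events $\{\tau_i=s\}$ are at most $2/m$.

On the intersection of this event with the event in (16), the first term in (17) has conditional variance at most $2C_3$. This intersection is determined by $(Y,N^*)$. Multiplying the first term by its indicator, we obtain a centered variable $\Xi_Q$, bounded in $L^2$, with
$$\Gamma\le\Xi_Q+o_P(1).\tag{18}$$

Finally, couple the two models so that $(\vartheta,N)=(\vartheta,N^*)$ with probability tending to one. By (15) and (18), $\Xi_Q-\Xi_P\ge c_2/2$ with probability tending to one. This is impossible for centered variables that are bounded in $L^2$, and the proof of Theorem 2.4(b) is complete. $\square$
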